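# On uniformly convex functions of many norms and uniformly convex Köthe–Bochner spaces

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

In 1943, Day [4] proved that if $E$ is a uniformly convex sequence lattice and $X$ is a uniformly convex space, then the $E$-sum $E(X)$ of copies of $X$ is uniformly convex. Halperin [7] treated function spaces. Figiel [5] estimated the moduli of such products, showing in particular that $\ell^2(X)$ and $X$ have equivalent moduli. He also determined how far the modulus of a lattice can be improved by renorming [5, 6]. In another direction, Zălinescu [16] and Shioji [14] studied the uniform convexity of $x\mapsto f(\|x\|)$. Shioji gave a sufficient condition on the whole space, which involves submultiplicativity of $f$, and derived Xu's inequality [15] from it. Necessary and sufficient conditions were later obtained in [1, 2]. Both lines of work concern the same question: how convex is
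$$F(x_1,\dots,x_n)=f(\|x_1\|,\dots,\|x_n\|),\qquad x_i\in X,$$
if the estimate must be independent of $n$?

In this paper, we find the best possible estimate. For $1\le p<\infty$, put
$$(\varphi*_p\psi)(\varepsilon)=\inf\Big\{\sum_{k\in\mathbb Z}\varphi(2^k)\psi(v_k):\ 0\le v_k\le2,\ \sum_{k\in\mathbb Z}(2^kv_k)^p\ge\varepsilon^p\Big\},\tag{1.1}$$
where $v_k=0$ for large $k$ and $\infty\cdot0=0$. Let $X$ be uniformly convex and let $\varphi(t)/t^2$ be positive and nondecreasing. We show that, among all lattice norms and all sign-invariant convex $f$ of modulus at least $\varphi$, the worst modulus of $F$ is $\varphi*_1\delta_X$, up to absolute constants (Theorem 2). For the norm of $E(X)$, where $E$ has an upper $p$-estimate, the estimate is $\delta_E*_p\delta_X$. For $1<p\le2$ and any prescribed $\varphi$, one lattice with modulus equivalent to $\varphi$ attains it for all $X$ (Theorem 3). In particular, the complexification of a lattice with modulus of power type $2$ need not have power type $2$.

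We then consider equivalent norms. Let $q(X)$ be the infimum of the power types $q\ge 2$ of the equivalent norms on $X$. We prove that $E(X)$ has an equivalent norm of power type $q$ if and only if $E$ and $X$ have such norms and either $E$ is $q$-concave or $q(X)<q$ (Theorem 6). When the infimum $q(X)$ is attained and $E$ is superreflexive, we determine all lower bounds for the modulus that a renorming of $E(X)$ can achieve. They are the same as for $E(\ell^{q(X)})$ (Theorem 5). The difficulty is that $X$ need not contain the spaces $\ell^{q(X)}_n$ uniformly [13]. We overcome it with a martingale analogue of the Maurey–Pisier theorem [11], valid in every superreflexive space (Theorem 4).

Our lower estimates refine Day's argument, and estimates of this kind go back to Figiel. The main points of the paper are their optimality and the results on equivalent norms.

## 2 Köthe–Bochner spaces

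We refer to [9, 10] for the facts in this section. All spaces are real and nonzero. We write $o$ for the origin, $Y^\#$ for the dual of $Y$, and $B_Y(R)$ for the closed ball of radius $R$ about $o$.

A *Köthe space* is a Banach space $E$ of measurable functions on a $\sigma$-finite measure space such that $|a|\le|a'|$ and $a'\in E$ imply $a\in E$ and $\|a\|\le\|a'\|$. Such a norm is called a *lattice norm*. For a function $x$ with values in a Banach space $X$, we write $|x|=\|x(\cdot)\|$. The space $E(X)$ consists of the strongly measurable $x$ with $|x|\in E$, and $\|x\|=\|\,|x|\,\|$. It contains copies of $E$ and $X$.

The space $E$ has an *upper $p$-estimate* with constant $M\geq 1$ if
$$\Big\|\sum a_k\Big\|\le M\Big(\sum\|a_k\|^p\Big)^{1/p}$$
for all finite disjointly supported families. This always holds with $p=M=1$. Lower estimates are defined by the opposite inequality. We call $E$ *$r$-convex* if, for some $C$,
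$$\Big\|\Big(\sum|a_k|^r\Big)^{1/r}\Big\|\le C\Big(\sum\|a_k\|^r\Big)^{1/r}\tag{2.1}$$
for all finite families, and *$r$-concave* if the opposite inequality holds with some $C>0$. A superreflexive Köthe space has an equivalent lattice norm satisfying (2.1) with $C=1$ for some $r\in(1,2]$.

If $E$ is reflexive, its norm is order continuous, and the simple functions belonging to $E(X)$ are dense in $E(X)$. If $X$ is also reflexive, then $E(X)^\#=E^\#(X^\#)$.

## 3 Preliminaries

For a normed space $Y$ and a proper convex function $f:Y\to(-\infty,\infty]$, put
$$\delta_Y(\varepsilon)=\inf\Big\{1-\Big\|\frac{x+y}2\Big\|:x,y\in B_Y(1),\ \|x-y\|\ge\varepsilon\Big\},$$
$$\delta_f(\varepsilon)=\inf\Big\{\frac{f(x)+f(y)}2-f\Big(\frac{x+y}2\Big):x,y\in\operatorname{dom}f,\ \|x-y\|\ge\varepsilon\Big\},$$
with $\inf\emptyset=\infty$. We call the expression in the second infimum the *gap* of $f$ at $x,y$. Uniform convexity means that the modulus is positive for all $\varepsilon>0$. Both $\delta_Y(t)/t$ and $\delta_f(t)/t$ are nondecreasing. A lower bound for the moduli of a family of functions is inherited by their supremum.

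We write $\alpha\succeq\beta$ if, for some $c>0$, $\alpha(t)\ge c\beta(ct)$ for all small $t>0$. We write $\alpha\asymp\beta$ if $\alpha\succeq\beta\succeq\alpha$. A norm has *power type $q$*, where $2\le q<\infty$, if $\delta_Y\succeq t^q$. Every superreflexive space has an equivalent norm of some power type [12].

A *gauge* is a function $\varphi:[0,\infty)\to[0,\infty)$ such that $\varphi(0)=0$ and $\varphi(t)/t^2$ is positive and nondecreasing. The modulus of a uniformly convex space of dimension at least two is equivalent to a gauge ([5]; see [10, Section 1.e]). For a gauge, put $\tilde\varphi(t)=\int_0^t\varphi(u)\,du/u$. Then
$$\varphi(t/3)\le\tilde\varphi(t)\le\varphi(t).$$
Differentiation shows that $\tilde\varphi(t^{1/s})$ is convex whenever $\varphi(t)/t^s$ is nondecreasing, in particular for $1\le s\le2$.

For $x,y\in X$, put
$$m=\frac{\|x\|+\|y\|}2,\qquad\beta=\min\{\|x\|,\|y\|\},\qquad v=\Big\|\frac x{\|x\|}-\frac y{\|y\|}\Big\|,$$
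with $v=0$ if $\beta=0$. Shortening the longer vector to length $\beta$ gives
$$\Big\|\frac{x+y}2\Big\|\le m-\beta\delta_X(v),\qquad\|x-y\|\le\big|\|x\|-\|y\|\big|+\beta v.\tag{3.1}$$

The next two lemmas are known in substance; see [1, 5, 15].

LEMMA 1. (a) *If $\delta_X\succeq\varphi$ for a gauge $\varphi$, then the restriction $H$ of $\|\cdot\|^2$ to $B_X(1)$ satisfies $\delta_H\succeq\varphi$.*

(b) *If $X$ has power type $q$ and $r>1$, there is $\kappa>0$ such that*
$$\Big\|\frac{x+y}2\Big\|^q+\|\kappa(x-y)\|^q\le\Big(\frac{\|x\|^r+\|y\|^r}2\Big)^{q/r},\qquad x,y\in X.$$

PROOF. Let $\alpha=\|x\|\ge\|y\|=\beta$ and $z=(x+y)/2$.

(a) Choose $c>0$ with $\varphi(ct)\le\min\{\delta_X(t),t^2/4\}$ on $[0,2]$. By (3.1), the gap of $H$ is
$$\frac{(\alpha-\beta)^2}4+m^2-\|z\|^2\ge\varphi(c(\alpha-\beta))+\beta^2\varphi(cv).$$
Since $\beta^2\varphi(cv)\ge\varphi(c\beta v)$, this is at least $\varphi(c\|x-y\|/2)$.

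(b) We may assume $\alpha=1$. Put $w=((1+\beta^r)/2)^{1/r}\ge1/2$. For some $c>0$ we have $w-m\ge c(1-\beta)^2\ge c(1-\beta)^q$ and $m-\|z\|\ge c(\beta v)^q$. The assertion follows from (3.1) and $w^q-\|z\|^q\ge w^{q-1}(w-\|z\|)$. □

LEMMA 2. *Let $f$ be an even, bounded and uniformly convex function on $B_Y(2R)$. There is $A>f(o)$ such that $K=\{f\le A\}\subset B_Y(R)$. For any such $A$, the set $K$ is the unit ball of an equivalent norm whose modulus $\delta$ satisfies $\delta\succeq\delta_f$.*

PROOF. The first assertion follows from $f(x)-f(o)\ge\delta_f(2\|x\|)$. Since $f$ is continuous in the open ball, $K$ is the unit ball of an equivalent norm $N$, and $f=A$ on its unit sphere. Let $x,y\in K$, and write $(x+y)/2=tu$ with $N(u)=1$ and $0\le t\le1$. Convexity on the segment from $tu$ to $2u$ gives
$$\delta_f(\|x-y\|)\le f(u)-f(tu)\le(1-t)(\sup f-f(o)).\qquad\square$$

## 4 Uniformly convex functions of many norms

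In this section, $E$ is $\mathbb R^n$ with a lattice norm and $X$ is uniformly convex. We call a proper convex function $f$ on $E$ *absolute* if $f(a)=f(|a|)$. Then $|a|\le|a'|$ implies $f(a)\le f(a')$, and $F(x)=f(|x|)$ is convex on $E(X)$. Operations on vectors of $E$ are coordinatewise.

THEOREM 1. *Let $E$ have an upper $p$-estimate with constant $M$, and let $f$ be absolute. Then*
$$\delta_F(\varepsilon)\ge\tfrac12(\delta_f*_p\delta_X)(\varepsilon/4M),\qquad\varepsilon>0.$$

PROOF. Let $x,y\in\operatorname{dom}F$ with $\|x-y\|\ge\varepsilon$, and let $G$ be the gap of $F$ at $x,y$. Define $m,\beta,v\in\mathbb R^n$ coordinatewise as in (3.1), and put $a=m-\frac12\beta\delta_X(v)$. Then $\beta/2\le a\le m$ and $|(x+y)/2|\le a$. Hence
$$G\ge\delta_f\big(\|\,|x|-|y|\,\|\big)+f(m)-f(a).\tag{4.1}$$

If $\|\,|x|-|y|\,\|\ge\varepsilon/2$, then $G\ge\delta_f(\varepsilon/2)$. This suffices, as we see by using in (1.1) a single term $v_k=1$ with $\varepsilon/4<2^k\le\varepsilon/2$. By (3.1), we may therefore assume $\|\beta v\|\ge\varepsilon/2$.

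Put $I=\{i:v_i>0\}$. For $i\in I$ we have $0<a_i<m_i$. Thus $f$, as a function of the coordinates in $I$, is finite near $a$ and has a subgradient $(b_i)_{i\in I}$ there. Put $\pi_i=b_i\beta_i/2$ and $\pi(S)=\sum_{i\in S}\pi_i$. Then
$$G\ge f(m)-f(a)\ge\sum_{i\in I}\pi_i\delta_X(v_i).$$
For $S\subset I$ we have $|a-\beta1_S|\le a$, and so
$$\pi(S)\ge f(a)-f\big(a-\tfrac12\beta1_S\big)\ge\delta_f(\|\beta1_S\|).\tag{4.2}$$
In particular, $\pi_i\ge0$.

For $k\in\mathbb Z$, let $w_k$ be the largest positive value $t$ of $v$ such that $\|\beta1_{\{v\ge t\}}\|\ge2^k$, and let $w_k=0$ if there is none. Then $\|\beta1_{\{v>w_k\}}\|<2^k$, and the sets $\{w_{k+1}<v\le w_k\}$ partition $I$. The upper $p$-estimate gives
$$\frac\varepsilon2\le\|\beta v\|\le M\Big(\sum_k(2^{k+1}w_k)^p\Big)^{1/p}.$$
So $(w_k)$ is admissible in (1.1) for $\varepsilon/4M$.

Let $s>0$. By (4.2), $\pi\{\delta_X(v)>s\}\ge\delta_f(2^k)$ whenever $\delta_X(w_k)>s$. Since $\delta_f(2^{k-1})\le\delta_f(2^k)/2$, it follows that
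$$\pi\{\delta_X(v)>s\}\ge\frac12\sum_{k:\,\delta_X(w_k)>s}\delta_f(2^k).$$
Integration in $s$ yields $G\ge\frac12\sum_k\delta_f(2^k)\delta_X(w_k)$. □

For estimates in the other direction, let $a,b\ge0$, $b\in\partial f(a)$ and $0\le v\le2$. Choose $x_k,y_k\in B_X(1)$ which nearly attain $\delta_X(v_k)$. Testing $F$ at $(a_kx_k)$ and $(a_ky_k)$, we get
$$\delta_F(\|av\|)\le\sum_ka_kb_k\delta_X(v_k).\tag{4.3}$$
We therefore need one function for which (4.2) is nearly an equality at all scales simultaneously.

LEMMA 3. *Let $\varphi$ be a gauge and $I$ a finite interval of integers. Put $a_k=2^k$ and $b_k=\varphi(a_k)/a_k$ for $k\in I$. There is an absolute function $f$ on $\ell^1(I)$ such that $b\in\partial f(a)$ and $\delta_f(\varepsilon)\ge\varphi(\varepsilon/96)$ for all $\varepsilon>0$.*

PROOF. For $j\in I$ and $0\le z\le a$, put
$$\Psi_j(z)=\Big(\sum_{k\ge j}\Big(z_k+\frac{z_k^2}{a_k}\Big)\Big)^2+\sum_{k\ge j}a_k^{1/2}z_k^{3/2},\qquad s=\sum_{k\ge j}z_k.$$
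Since $\sum_{l\le k}z_l\le2a_k$, we have $s^2\le4\sum_{k\ge j}a_kz_k$. Hence
$$0\le\Psi_j(z)\le17\sum_{k\ge j}a_kz_k.\tag{4.4}$$
At an interior point $z$, put $\theta_k=\min\{a_k/s,(s/a_k)^{1/2}\}$. Summing two geometric series gives $\sum\theta_k\le6$. By the Cauchy–Schwarz inequality,
$$\Psi_j''(z)(h,h)\ge\sum_{k\ge j}\Big(\frac{4s}{a_k}+\frac34\Big(\frac{a_k}s\Big)^{1/2}\Big)h_k^2\ge\frac34\sum_{k\ge j}\frac{h_k^2}{\theta_k}\ge\frac18\Big(\sum_{k\ge j}|h_k|\Big)^2.$$
So the gap of $\Psi_j$ at $z,z'$ is at least $\frac1{64}\big(\sum_{k\ge j}|z_k-z_k'|\big)^2$.

Define $\lambda_j\ge0$ by $\sum_{j\le k}\lambda_j=\varphi(a_k)/a_k^2$, and put $\Psi=\frac1{17}\sum_j\lambda_j\Psi_j$. By (4.4), $0\le\Psi(z)\le\langle b,z\rangle$.

Let $t=\|z-z'\|_1>0$, and let $j$ be the least index in $I$ with $a_j>t/4$. It exists because $t<2\max a_k$. The coordinates $k<j$ contribute at most $t/2$ to $\|z-z'\|_1$. Using all $\Psi_l$ with $l\le j$, we find that the gap of $\Psi$ at $z,z'$ is at least
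$$\frac1{17}\cdot\frac{\varphi(a_j)}{a_j^2}\cdot\frac{t^2}{256}\ge\frac{\varphi(t/4)}{272}.$$

Put $g(y)=\langle b,y\rangle+2\Psi((a-y)/2)$ for $|y|\le a$, and $g=\infty$ elsewhere. Then
$$\delta_g(\varepsilon)\ge\varphi(\varepsilon/8)/136\ge\varphi(\varepsilon/96),$$
and $\langle b,y\rangle\le g(y)\le\langle b,a\rangle$ on $\operatorname{dom}g$. Let $f(y)$ be the maximum of $g(\sigma y)$ over all vectors of signs $\sigma$. Then $f$ is absolute and has the required modulus. Moreover, $f\ge\langle b,\cdot\rangle$ with equality at $a$. □

THEOREM 2. *Let $X$ be uniformly convex, $\varphi$ a gauge and $1\le p<\infty$. Let $\Delta_p(\varepsilon)$ be the infimum of $\delta_F(\varepsilon)$ over all $n$, all lattice norms on $\mathbb R^n$ having an upper $p$-estimate with constant $1$, and all absolute $f:\mathbb R^n\to(-\infty,\infty]$ with $\delta_f\ge\varphi$. Then*
$$\tfrac12(\varphi*_p\delta_X)(\varepsilon/4)\le\Delta_p(\varepsilon)\le(\varphi*_p\delta_X)(100\varepsilon),\qquad\varepsilon>0.$$

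PROOF. The first inequality is Theorem 1. Let $(v_k)$ be admissible in (1.1) for $100\varepsilon$. Choose a finite interval $I$ with $\sum_{k\in I}(2^kv_k)^p\ge(96\varepsilon)^p$. Take $f$ from Lemma 3 and let $E=\ell^p(I)$. Since $\|\cdot\|_p\le\|\cdot\|_1$, the function $f(96\,\cdot)$ has modulus at least $\varphi$ on $E$. By (4.3),
$$\Delta_p(\varepsilon)\le\delta_F(96\varepsilon)\le\sum_k\varphi(2^k)\delta_X(v_k).\qquad\square$$

When $\delta_X\asymp t^q$, Theorem 7 of [14] applies in one variable to $f(t)=|t|^q$. In many variables, a modulus of order $t^q$ is no longer sufficient.

COROLLARY 1. *Let $\delta_X\asymp t^q$ with $q\ge2$. Then $\Delta_1(\varepsilon)>0$ for all $\varepsilon>0$ if and only if*
$$\sum_{k\ge0}\big(2^{kq}/\varphi(2^k)\big)^{1/(q-1)}<\infty.$$

PROOF. Put $e_k=2^kv_k$ and $c_k=2^{-kq}\varphi(2^k)$. The sum to be minimized in (1.1) is comparable to $\sum c_ke_k^q$. The indices with $2^k<\varepsilon/8$ contribute at most $\varepsilon/2$ to $\sum e_k$. So Hölder's inequality gives
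$$\sum_kc_ke_k^q\ge\Big(\frac\varepsilon2\Big)^q\Big(\sum_{2^k\ge\varepsilon/8}c_k^{-1/(q-1)}\Big)^{1-q}.\tag{4.5}$$
This proves sufficiency. If the series diverges, take $e_k$ proportional to $c_k^{-1/(q-1)}$, with sum $\varepsilon$, on the indices with $\varepsilon\le2^k\le2^N$. Then $\sum c_ke_k^q\to0$ as $N\to\infty$. □

## 5 The modulus of convexity of a Köthe–Bochner space

We turn to norms. An extremal example must now serve both as the convex function and as the norm measuring distances.

THEOREM 3. (a) *Let $E$ be a uniformly convex Köthe space having an upper $p$-estimate with constant $M$, and let $X$ be uniformly convex. Then*
$$\delta_{E(X)}(\varepsilon)\ge\tfrac12(\delta_E*_p\delta_X)(\varepsilon/5M),\qquad0<\varepsilon\le2.$$

(b) *Let $1<p<\infty$ and $s=\max\{p,2\}$, and let $\varphi$ be a gauge with $\varphi(t)/t^s$ nondecreasing. There is an equivalent lattice norm on $\ell^p$ such that the resulting space $E$ satisfies $\delta_E\asymp\varphi$ and*
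$$\delta_{E(X)}\asymp\delta_E*_p\delta_X\quad\text{for every uniformly convex }X.$$

PROOF. (a) By density of simple functions, it suffices to treat $E=\mathbb R^n$, with $4M$ in place of $5M$. Follow the proof of Theorem 1 with $f=\|\cdot\|$, with $x,y$ in the unit ball, and with $G=1-\|(x+y)/2\|$. Inequality (4.1) holds with $\delta_E$ in place of $\delta_f$. So does (4.2), because $0<\|a\|\le1$ and
$$\|a\|-\|a-\tfrac12\beta1_S\|\ge\|a\|\,\delta_E\big(\|\beta1_S\|/\|a\|\big)\ge\delta_E(\|\beta1_S\|).$$
The rest of that proof uses only that $\delta_f(t)/t$ is nondecreasing.

(b) Index the coordinates of $\ell^p$ by the integers $k\le1$. Put $a_k=2^k$, $b_k=\varphi(a_k)/a_k$ and $A=\langle b,a\rangle$. Define
$$g(y)=\langle b,y\rangle+\tilde\varphi\big(\|a-y\|_p/4\big),\qquad f(y)=\sup_\sigma g(\sigma y),$$
where $\sigma$ runs over all sequences of signs.

The function $\tilde\varphi(t^{1/s})$ is convex, increasing and superadditive, and $\ell^p$ has power type $s$. By Lemma 1(b) with $q=r=s$, the gap of $\tilde\varphi(\|\cdot\|_p)$ at $x,y$ is at least $\tilde\varphi(\kappa\|x-y\|_p)$. Hence $\delta_f\succeq\varphi$. Also, $f$ is bounded on bounded sets, has bounded sublevel sets, and satisfies $f(o)\le\varphi(1)<A$. By Lemma 2, $\{f\le A\}$ is the unit ball of an equivalent lattice norm. The resulting space $E$ has $\delta_E\succeq\varphi$.

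If $j$ is the largest index with $\sigma_j=-1$, then $\|a-\sigma a\|_p\le4a_j$, and so
$$g(\sigma a)\le A-2\varphi(a_j)+\varphi(a_j)<A.$$
Thus $f(a)=A$. Since $f\ge\langle b,\cdot\rangle$, the functional $b/A$ norms the unit vector $a$. The test used in (4.3) now gives a constant $c>0$ such that
$$\delta_{E(X)}(c\|av\|_p)\le A^{-1}\sum_{k\le1}\varphi(2^k)\delta_X(v_k)\qquad(0\le v\le2).\tag{5.1}$$
Taking $X=\mathbb R$ and $v=1_{\{k\}}$, we get $\varphi\succeq\delta_E$.

Choose $l\ge0$ with $\delta_E(2^k)\ge\varphi(2^{k-l})$ for $k\le1$. Let $(v_k)$ be admissible for $(\delta_E*_p\delta_X)(\varepsilon)$ and give a finite sum. Then $v_k=0$ for $k>1$. Applying (5.1) to $(v_{k+l})_k$, we obtain
$$\delta_{E(X)}(c2^{-l}\varepsilon)\le A^{-1}(\delta_E*_p\delta_X)(\varepsilon).$$
The reverse estimate is (a). □

COROLLARY 2. (a) *If a Köthe space $E$ has power type $q_1$ and $X$ has power type $q_2\ne q_1$, then $E(X)$ has power type $\max\{q_1,q_2\}$.*

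(b) *If both have power type $q$ and $E$ has an upper $p$-estimate, $1<p\le q$, then*
$$\delta_{E(X)}\succeq t^q\big(\log(1/t)\big)^{1-q/p}.\tag{5.2}$$
*For all such $p$ and $q$, there is an $E$ as above for which the two sides are equivalent whenever $\delta_X\asymp t^q$.*

PROOF. (a) Use Theorem 3(a) with $p=1$, and (4.5) with $q=q_2$ and $c_k=2^{k(q_1-q_2)}$, $k\le1$. The sum on the right of (4.5) is bounded if $q_1<q_2$. If $q_1>q_2$, it is at most a constant times $\varepsilon^{(q_2-q_1)/(q_2-1)}$.

(b) We must minimize $\sum_{k\le1}e_k^q$ subject to $0\le e_k\le2^{k+1}$ and $\|e\|_p\ge\varepsilon$. Let $J=\{k:\varepsilon/8\le2^k\le2\}$. Then $\|e1_J\|_p\ge\varepsilon/2$, so $\sum e_k^q\ge(\varepsilon/2)^q|J|^{1-q/p}$. Equal values of $e_k$ on the indices with $\varepsilon\le2^k\le2$ give the same order. Now apply Theorem 3, with $\varphi(t)=t^q$ in part (b). □

REMARK. Take $p<q=2$ and let $X$ be the Euclidean plane. By Xu's theorem [14, Theorem 8], the square of the norm is uniformly convex on the whole of the extremal space $E$, but not on the whole of its complexification $E(X)$.

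## 6 Martingales with prescribed increments

Maurey and Pisier [11] showed that an infinite-dimensional space contains $\ell^q_n$ uniformly when $q$ is its cotype index. The index $q(X)$ can be larger than the cotype index [13]. The next theorem supplies the $\ell^q$ structure that we need for $q=q(X)$.

The use of multiplicativity is modelled on [11, 12], and adding one convex function for each scale is a device used in [8]. The last step is the usual atomic decomposition by stopping times. For a martingale $(g_k)$ we write $d_k=g_k-g_{k-1}$, and $\|\cdot\|_r$ denotes the norm of $L^r(X)$. A martingale is *simple* if its probability space is finite.

THEOREM 4. *Let $X$ be superreflexive, $q=q(X)$ and $1<r\le2$. Let $a_1,\dots,a_n\ge0$ and $\sum a_k^q=1$.*

(a) *For every $\eta>0$, there is a simple martingale in $X$ with $g_0=o$, $\|d_k\|_r\ge a_k$ for all $k$, and $\|g_n\|_r\le1+\eta$.*

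(b) *There is a martingale in a finite-dimensional subspace of $X$ with $g_0=o$, $\|d_k\|_r\ge a_k$ for all $k$, and $\max_k\|g_k\|\le120r/(r-1)$ almost surely.*

PROOF. (a) For any finite nonnegative sequence $a$, let $T(a)$ be the infimum of $\|g_n\|_r$ over the simple martingales with $g_0=o$ and $\|d_k\|_r\ge a_k$. Put $t_n=T(1,\dots,1)$, with $n$ entries. Then $t_1=1$ and $(t_n)$ is nondecreasing. Rademacher sums along one unit vector give $t_n\le\sqrt n$.

Let $a\otimes a'$ be the concatenation of $a_1a',\dots,a_na'$. Then
$$T(a\otimes a')\ge T(a)T(a').\tag{6.1}$$
Indeed, in a martingale admissible for $a\otimes a'$, the sum of the $k$th block of differences has norm at least $a_kT(a')$. These sums are again martingale differences.

If $a$ takes the positive values $\lambda_l$ with multiplicities $n_l$, then
$$T(a)\le\sum_l\lambda_lt_{n_l}.\tag{6.2}$$
To see this, add independent martingales, the $l$th of which moves only at the times $k$ with $a_k=\lambda_l$.

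We claim that $t_n\le n^{1/q}$ for all $n$. Otherwise $t_N=N^{1/s}$ for some $N\ge2$ and $2\le s<q$. By (6.1) and monotonicity, $t_m\ge(m/N)^{1/s}$ for all $m$.

Consider any simple martingale $(g_k)_{k=0}^n$ in $B_X(1)$, where $g_0$ need not be constant. Suppose that $\|d_k\|_r\ge\lambda$ at times $k_1<\dots<k_m$, and put $k_{m+1}=n+1$. The differences $g_{k_{l+1}-1}-g_{k_l-1}$ have norm at least $\lambda$, by contractivity of conditional expectation. Their sum has norm at most $2$. Hence $\lambda t_m\le2$, and the $m$th largest of the numbers $\|d_k\|_r$ is at most $2(N/m)^{1/s}$. Consequently,
$$\sum_{k=1}^n\mathbb E\|d_k\|\le Ln^{1-1/s},\qquad L=4N^{1/s}.\tag{6.3}$$

For $x\in B_X(1)$, let $u_n(x)$ be the supremum of the left side of (6.3) over these martingales with $\mathbb Eg_0=x$, and put $u_0=0$. Each $u_n$ is even, and mixing martingales shows that it is concave. Moreover,
$$u_{k+1}\Big(\frac{x+y}2\Big)\ge\frac{u_k(x)+u_k(y)}2+\frac{\|x-y\|}2.\tag{6.4}$$
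Indeed, take independent martingales $g,g'$ with means $x,y$. Start at $(g_0+g_0')/2$, toss a coin, and then follow $g$ or $g'$ from its initial value. The first step has expected length $\frac12\mathbb E\|g_0-g_0'\|\ge\frac12\|x-y\|$.

Put
$$h_n=-\frac1{Ln^{2-1/s}}\sum_{k=0}^{n-1}u_k.$$
This is an even convex function on $B_X(1)$ with values in $[-1,0]$. Summing (6.4) over $k<n$ and using (6.3), we get
$$\delta_{h_n}(\varepsilon)\ge\frac{n\varepsilon/2-Ln^{1-1/s}}{Ln^{2-1/s}}\ge\frac1n\qquad\text{if }\varepsilon\ge4Ln^{-1/s}.$$
Thus $h=\sum_{j\ge1}j^{-2}h_{2^j}$ is bounded and satisfies $\delta_h\succeq t^{s'}$ for every $s'>s$. Lemma 2 gives $q(X)\le s$, a contradiction. The claim follows.

Now let $a$ be the given sequence. Its tensor power $a^{\otimes N}$ has $\ell^q$ norm one and takes at most $(N+1)^n$ values. By (6.1), (6.2) and the claim,
$$T(a)^N\le T(a^{\otimes N})\le(N+1)^n.$$
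Letting $N\to\infty$, we obtain $T(a)\le1$.

(b) Take a martingale from (a) with $\|g_n\|_r\le2$. Realize it on a Brownian filtration $(\mathcal B_t)_{0\le t\le n}$, using the Brownian increment over $[k-1,k]$ to select the $k$th step. Then $g_t=\mathbb E(g_n\mid\mathcal B_t)$ is a bounded continuous martingale in a finite-dimensional subspace, and it extends $(g_k)$.

Put $\sigma_0=0$ and $\sigma_j=\inf\{t:\|g_t\|=2^j\}\wedge n$ for $j\ge1$. For $j\ge0$, put
$$A_j=\{\sigma_j<n\},\qquad g^j_t=g_{t\wedge\sigma_{j+1}}-g_{t\wedge\sigma_j},\qquad d^j_k=g^j_k-g^j_{k-1}.$$
The process $g^j$ vanishes off $A_j$ and is bounded by $3\cdot2^j$. It is a martingale for $(\mathcal B_{t\vee\sigma_j})$. Since $A_j\in\mathcal B_{\sigma_j}$, it remains a martingale after conditioning on $A_j$.

We have pointwise
$$\|d_k\|\le8\max_j\|d_k^j\|.\tag{6.5}$$
To check this, let $j$ be the largest index with $\sigma_j<k$, so that $\|d_k\|\le2^{j+2}$. If $j\ge1$ and $\sigma_{j-1}\ge k-1$, then $d_k^{j-1}=g_{\sigma_j}-g_{\sigma_{j-1}}$ has norm at least $2^{j-1}$. Otherwise at most two terms of $d_k=\sum_ld_k^l$ are nonzero. This proves (6.5).

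Let $r'=r/(r-1)$. By Doob's inequality,
$$W:=\sum_{j\ge0}2^{jr}\mathbb P(A_j)\le1+2\,\mathbb E\sup_t\|g_t\|^r\le1+2(2r')^r\le(5r')^r.$$
Choose $j$ with probability $2^{jr}\mathbb P(A_j)/W$, and then run $8W^{1/r}2^{-j}g^j$ conditioned on $A_j$. The resulting martingale is bounded by $24W^{1/r}\le120r'$. By (6.5), the $r$th moment of its $k$th difference is
$$8^r\sum_j\mathbb E\|d_k^j\|^r\ge\mathbb E\|d_k\|^r\ge a_k^r.\qquad\square$$

## 7 Characterization of the moduli of equivalent norms

The case $X=\mathbb R$ of the next theorem is essentially Figiel's renorming theorem for lattices [5, 6]. The construction in (ii) ⇒ (iii) is modelled on his.

THEOREM 5. *Let $E$ be a superreflexive Köthe space, let $X$ have power type $q$ with $q=q(X)$, and let $\varphi$ be a gauge. The following are equivalent:*

(i) *$E(X)$ has an equivalent norm whose modulus $\delta$ satisfies $\delta\succeq\varphi$;*

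(ii) *there is $c>0$ such that, for all finite families in $E$,*
$$\Big\|\Big(\sum_k|a_k|^q\Big)^{1/q}\Big\|\le1\quad\text{implies}\quad\sum_k\varphi(c\|a_k\|)\le1;$$

(iii) *$E$ has an equivalent lattice norm for which $\delta_{E(X)}\succeq\varphi$.*

PROOF. After a lattice renorming, we may assume (2.1) with $C=1$ and $1<r\le2$. The implication (iii) ⇒ (i) is immediate.

(i) ⇒ (ii). Let $\|(\sum_{k=1}^n|a_k|^q)^{1/q}\|\le1$. By order continuity, at the cost of halving $c$, we may assume that the $a_k$ are nonnegative simple functions on a common finite partition. On each set of the partition, apply Theorem 4(b), by homogeneity, to the values of $a_1,\dots,a_n$.

Taking these martingales independent, we obtain a martingale $(G_k)$ in a finite-dimensional subspace of $E(X)$. It is bounded by $R=120r/(r-1)$. By (2.1), its differences $D_k$ satisfy
$$\big(\mathbb E\|D_k\|^r\big)^{1/r}\ge\big\|(\mathbb E|D_k|^r)^{1/r}\big\|\ge\|a_k\|.\tag{7.1}$$

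Scale the norm in (i) so that it is at most $1$ on $B_{E(X)}(R)$, and let $H$ be its square. By Lemma 1(a), there is $c_1>0$, independent of the family $(a_k)$, such that
$$\frac{H(G_k)+H(G_{k-1})}2\ge H\Big(G_{k-1}+\frac{D_k}2\Big)+\varphi(c_1\|D_k\|).$$
The first term on the right has expectation at least $\mathbb EH(G_{k-1})$. Taking expectations and summing gives $2\sum_k\mathbb E\varphi(c_1\|D_k\|)\le1$. By (7.1) and the convexity of $\tilde\varphi(t^{1/r})$,
$$\varphi(c_1\|a_k\|/3)\le\tilde\varphi(c_1\|a_k\|)\le\mathbb E\varphi(c_1\|D_k\|).$$
This proves (ii).

(ii) ⇒ (iii). Put $\psi(t)=\tilde\varphi(ct)$. For $a\in B_E(1)$, define
$$f_0(a)=\sup\Big\{\sum_k\psi(\|h_k\|):\sum_k|h_k|^q\le|a|^q\Big\},$$
$$f(a)=\inf\Big\{\sum_l\lambda_lf_0(u_l):u_l\in B_E(1),\ \sum_l\lambda_l|u_l|^r\ge|a|^r\Big\},$$
where all families are finite, $\lambda_l\ge0$ and $\sum\lambda_l=1$. By (ii), $0\le f\le f_0\le1$. The function $f$ is nondecreasing in $|a|$ and convex as a function of $|a|^r$. In particular, $F(x)=f(|x|)$ is even, bounded and convex on $B_{E(X)}(1)$.

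We claim that, for $w\in B_E(1)$,
$$|a|^q+|h|^q\le|w|^q\quad\text{implies}\quad f(w)\ge f(a)+\psi(\|h\|).\tag{7.2}$$
Let $(\lambda_l,u_l)$ be admissible for $f(w)$. Put $\theta_l=|u_l|/|w|$ on the support of $w$, and $\theta_l=0$ elsewhere. Then $|\theta_la|^q+|\theta_lh|^q\le|u_l|^q$, so
$$f_0(u_l)\ge f_0(\theta_la)+\psi(\|\theta_lh\|).$$
We have $\sum\lambda_l\theta_l^r\ge1$ on the support of $w$. Hence $(\lambda_l,\theta_la)$ is admissible for $f(a)$, and (2.1) gives $\sum\lambda_l\|\theta_lh\|^r\ge\|h\|^r$. Averaging and using the convexity of $\psi(t^{1/r})$, we get (7.2).

For $x,y\in B_{E(X)}(1)$, put $w=((|x|^r+|y|^r)/2)^{1/r}\in B_E(1)$. Lemma 1(b), applied pointwise, and (7.2) give
$$\frac{F(x)+F(y)}2\ge f(w)\ge F\Big(\frac{x+y}2\Big)+\psi(\kappa\|x-y\|).$$
By Lemma 2, a set $\{F\le A\}$ is the unit ball of an equivalent norm with modulus $\succeq\varphi$. This is the norm of $E(X)$ when $E$ is given the lattice norm with unit ball $\{f\le A\}$. □

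REMARK. Condition (ii) depends on $X$ only through $q$, so $X$ may be replaced by $\ell^q$. We have not obtained a criterion for arbitrary gauges when $q(X)$ is not attained. For power types, no such restriction is needed.

THEOREM 6. *Let $E$ be a Köthe space, $X$ a Banach space and $2\le q<\infty$. Then $E(X)$ has an equivalent norm of power type $q$ if and only if both $E$ and $X$ have one and either $E$ is $q$-concave or $q(X)<q$. In that case, such a norm is obtained by renorming $E$ and $X$ separately.*

PROOF. Since $E(X)$ contains $E$ and $X$, we may assume that both have equivalent norms of power type $q$. If $q(X)=q$, renorm $X$ and apply Theorem 5 with $\varphi(t)=t^q$. Condition (ii) is then $q$-concavity.

If $q(X)<q$, give $X$ a norm of power type less than $q$. Theorem 5, applied with $\mathbb R$ in place of $X$, gives $E$ a lattice norm of power type $q$. Corollary 2(a) completes the proof. □

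Theorem 5 with $X=\mathbb R$ also shows that a Köthe space of power type $2$ is $2$-concave. So for $q=2$, the logarithm in (5.2) can always be removed by renorming. For $q>2$, renorming may fail to reduce it at all.

COROLLARY 3. *Let $q>2$ and $1<p<q$. Let $E$ be the Lorentz space $L^{q,p}(0,1)$, and let $X$ have power type $q=q(X)$. Put $\omega(t)=t^q(\log(1/t))^{1-q/p}$. Then the modulus $\delta$ of every equivalent norm on $E(X)$ satisfies $\omega\succeq\delta$, and some equivalent norm has $\delta\asymp\omega$.*

PROOF. We use the norm $\|a\|^p=\int_0^1a^*(t)^p\,d(t^{p/q})$, where $a^*$ is the decreasing rearrangement of $|a|$. The space $E$ has an upper $p$-estimate and a lower $q$-estimate [3]. Since $q>2$, it has an equivalent lattice norm of power type $q$ [10, Section 1.f]. Corollary 2(b) gives a norm with $\delta\succeq\omega$.

Conversely, let the modulus of an equivalent uniformly convex norm be equivalent to the gauge $\varphi$. Divide $(0,1)$ into $n$ equal intervals. Let $a_1,\dots,a_n$ be the cyclic shifts of the function equal to $(nH_n)^{-1/q}(n/i)^{1/q}$ on the $i$th interval, where $H_n=\sum_{i\le n}1/i$. Then
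$$\sum_ka_k^q=1,\qquad\|a_k\|\ge(p/q)^{1/p}n^{-1/q}H_n^{1/p-1/q}.$$
By Theorem 5, there is $c>0$ with $\varphi(cn^{-1/q}H_n^{1/p-1/q})\le1/n$ for all $n$. Hence $\omega\succeq\varphi$. □

We finish with the dual statements. Let $\rho_Y$ be the modulus of smoothness of $Y$. For $1<p\le2$, call a norm *$p$-smooth* if $\rho_Y(\tau)\le C\tau^p$ for some $C$.

THEOREM 7. *Let $E$ be a Köthe space, $X$ a Banach space and $1<p\le2$.*

(a) *If $E$ and $X$ are $p$-smooth and $E$ has a lower $s$-estimate, $p\le s<\infty$, then for some $C$ and all small $\tau$,*
$$\rho_{E(X)}(\tau)\le C\tau^p\big(\log(1/\tau)\big)^{1-p/s}.$$
*For all such $p$ and $s$, this order is attained by some $E$ and $X$.*

(b) *$E(X)$ has an equivalent $p$-smooth norm if and only if both $E$ and $X$ have one and either $E$ is $p$-convex or $X$ has an equivalent $p_1$-smooth norm for some $p_1\in(p,2]$.*

PROOF. Under each of the conditions involved, $E$ and $X$ are reflexive, so $E(X)^\#=E^\#(X^\#)$. Write primes for conjugate exponents. Duality exchanges lower $s$-estimates with upper $s'$-estimates, and $p$-convexity with $p'$-concavity [10]. Lindenstrauss's formula
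$$\rho_Y(\tau)=\sup_{0\le\varepsilon\le2}\{\tau\varepsilon/2-\delta_{Y^\#}(\varepsilon)\}$$
[10, Section 1.e] exchanges $p$-smoothness with power type $p'$. It turns the order $\varepsilon^{p'}(\log(1/\varepsilon))^{1-p'/s'}$ into $\tau^p(\log(1/\tau))^{1-p/s}$. Hence (a) follows from Corollary 2(b), and (b) from Theorem 6. □
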